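# Race and Halve: Learning Threshold Policies from a Superadditive Q-Factor Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold policies for jamming and scheduling in remote state estimation are often derived from superadditivity of the optimal $Q$-factor. This paper asks how many samples that property saves by itself. We study finite average-reward Markov decision processes (MDPs) with rewards in $[0,1]$, a simulator, and a known state that every policy reaches in mean time at most $H$. The states form chains, the actions are ordered, and $m$ thresholds describe an optimal policy. No shape is assumed for the rewards, the transitions or the value function. Two cases are treated: (i) a fixed and (ii) a growing number of thresholds. For fixed $m$, we find an $\varepsilon$-optimal policy from a number of samples that is polynomial in $H/\varepsilon$ and nearly logarithmic in the number of states. For growing $m$, no algorithm is polynomial, or even quasi-polynomial, jointly in $m$, $H$, $1/\varepsilon$ and the logarithm of the number of states. Examples show that optimality of a threshold policy does not suffice for the first result, and that the mean dynamics of primal-dual structural $Q$-learning can diverge.

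*Key words:* Markov decision process, reinforcement learning, sample complexity, superadditivity, threshold policy.

## 1 Introduction

Many decisions in cyber-physical systems amount to choosing a threshold: a sensor transmits, or a jammer raises its power, once the remote estimate is old enough. The usual proof shows that the optimal $Q$-factor is superadditive in state and action, and then applies Topkis's theorem [10, 12]. When the channel statistics are unknown, one hopes that the same structure also makes the policy easier to learn.

Two approaches pursue this hope. The first moves the thresholds along estimated gradients [9, 11]. It finds a global optimum under further conditions, such as a unimodal objective [11] or a policy class closed under policy improvement [3]. The second imposes the structure on $Q$-learning through a primal-dual update [4, 14]. Zhong, Li, Quevedo and Shi [15] take this route for an energy-harvesting jammer, because threshold search lacks a global guarantee. Their method keeps an entry for every state-action pair, and its gain in sample efficiency is shown only by simulation.

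General theory does not say what superadditivity is worth. The optimal bound for unstructured MDPs is linear in the number of states [16]. Search in a small policy class removes this dependence, but the general guarantee is exponential in the horizon [5, 7]. Methods for monotone value functions [6] need a different assumption, since superadditivity leaves the value function arbitrary. Moreover, knowing the shape of the *optimal* $Q$-factor alone can leave learning exponentially hard, as it does for linear $Q$-factors [13].

We address this question for MDPs with bounded rewards, a simulator and a recurrent state. The contributions are:

(1) *Few Thresholds*: With $m$ thresholds, superadditivity alone gives a globally $\varepsilon$-optimal policy from $(H/\varepsilon)^{O(m^2)}\log|\mathbb S|\log\log|\mathbb S|$ samples at constant confidence, where $\mathbb S$ is the state space (**Theorem 10**). Even for one threshold, we know of no earlier bound under this assumption that is polynomial in the horizon and polylogarithmic in $|\mathbb S|$.

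(2) *Policy Races*: The algorithm keeps no value table. It compares two guesses about the thresholds by running two deliberately inaccurate policies, each with a compensating bonus (**Lemma 7**).

(3) *Many Thresholds*: There are two-action problems with $m$, $H$, $1/\varepsilon$ and $\log_2|\mathbb S|$ all at most $x$ that need $\exp(\exp(c\sqrt{\log x}))$ samples (**Theorem 12**). The construction uses Reed–Muller codes.

(4) *Counterexamples*: We show the limits of local threshold search, of knowing only that a threshold policy is optimal, and of the stability argument for the primal-dual update (**Examples 14–16**).

*Notations*: $\mathbb E_\phi$ denotes expectation from the initial state $\phi$ under the policy at hand. The indicator of a statement is $\mathbf 1[\cdot]$, and $\delta_\phi$ is the unit mass at $\phi$. Constants hidden in $O(\cdot)$ are absolute.

## 2 Problem Setup

### 2.1 MDP Model

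The finite state space $\mathbb S$ is partitioned into totally ordered sets, called *chains*. All states of chain $c$ have the action set $\{0,\dots,A_c\}$. Rewards $r(\phi,a)$ lie in $[0,1]$. The transition law $\mathbb P(\phi'|\phi,a)$ may move freely between chains.

Policies $\theta$ are deterministic and stationary. A policy is *monotone* if it is non-decreasing on each chain. It is then described by
$$m\triangleq\sum_c A_c$$
thresholds, and we assume $m\ge1$.

For example, in the one-sensor model of [15], a chain is obtained by fixing the battery level, harvested energy and channel gains, and varying the age $\tau\in\{0,\dots,L\}$ of the estimate. The action is the jamming power, and $m$ does not depend on $L$.

**Assumption 1.** There are a state $\phi_f$ and an integer $H\ge2$ such that $\sigma\triangleq\min\{k\ge1:\phi_k=\phi_f\}$ satisfies $\mathbb E_\phi[\sigma]\le H$ for every policy and every $\phi$.

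This is a quantitative form of the recurrence condition used for relative $Q$-learning [1]. Every policy then has an average reward $J(\theta)$ that does not depend on the initial state. The Bellman equation
$$V(\phi)=\max_aQ(\phi,a),\qquad Q(\phi,a)=r(\phi,a)-J^*+\sum_{\phi'}\mathbb P(\phi'|\phi,a)V(\phi')\tag{1}$$
has a unique solution with $V(\phi_f)=0$, and $J^*=\max_\theta J(\theta)$ [10, Chapter 8].

Define the *gap* $g(\phi,a)\triangleq V(\phi)-Q(\phi,a)$. Under a policy that maximizes $Q$, we have $V(\phi)=\mathbb E_\phi\sum_{k<\sigma}(r_k-J^*)$, which lies in $[-J^*H,(1-J^*)H]$. Hence $0\le g\le H+1\le2H$.

**Remark 2.** Discounted problems with a given initial distribution are included. Add a state $\phi_f$ that is entered with probability $1-\gamma$ from every original state and leads to that distribution. This changes the discounted $Q$-factor only by a constant.

### 2.2 Structural Knowledge

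**Assumption 3 (Superadditivity).** For $\phi_-\le\phi_+$ in the same chain and $a_-\le a_+$,
$$Q(\phi_+,a_+)-Q(\phi_+,a_-)\ \ge\ Q(\phi_-,a_+)-Q(\phi_-,a_-).\tag{2}$$

Let $\theta^*(\phi)$ be the smallest maximizer of $Q(\phi,\cdot)$. By (2), $\theta^*$ is monotone.

**Remark 4.** Inequality (2) concerns only the optimal $Q$-factor. It need not hold for the $Q$-factors of other policies or for the iterates of value iteration. We take it as prior knowledge and do not verify it for any particular jamming model.

### 2.3 Problem of Interest

The learner knows the chains, the action sets, $\phi_f$ and $H$. One *sample* is a query at any pair $(\phi,a)$, which returns $r(\phi,a)$ and an independent next state. Given $\varepsilon,\delta\in(0,1)$, the learner must return a policy with $J(\theta)\ge J^*-\varepsilon$ with probability at least $1-\delta$. We seek the sample budget that this requires.

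## 3 Structural Results

This section builds a test that decides between two guesses about the thresholds. Assumptions 1 and 3 are in force.

### 3.1 Scores

For a policy $\theta$ and a *bonus* $u:\mathbb S\to[0,2H]$, put
$$R(\phi)=\mathbb E_\phi\sum_{k<\sigma}\big[r(\phi_k,\theta(\phi_k))+u(\phi_k)\big],\qquad t(\phi)=\mathbb E_\phi[\sigma].$$
The *score* from $\phi$ is
$$S_\phi(\theta,u)\triangleq R(\phi)+\big(H-t(\phi)\big)\frac{R(\phi_f)}{t(\phi_f)}.$$

**Lemma 5.** (i) There are weights $\omega\ge0$, depending on $\theta$ and $\phi$, with total $H$ and $\omega(\phi)\ge1$, such that
$$S_\phi(\theta,u)=V(\phi)+HJ^*+\sum_x\omega(x)\big[u(x)-g(x,\theta(x))\big].\tag{3}$$
Moreover, $J^*-J(\theta)\le\max_xg(x,\theta(x))$.

(ii) For $\eta,\delta'\in(0,1)$, either $S_\phi(\theta,u)$ or $J(\theta)$ can be estimated within $\eta$, with probability at least $1-\delta'$, from $O\big(H^7\eta^{-2}\log^3(H/\eta)\log(2/\delta')\big)$ samples.

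**PROOF.** See Appendix A.

Identity (3) is a version of the familiar fact that rewards plus gaps telescope, which also underlies Murphy's estimation of regret functions [8]. The point here is that one-sided bounds on the gaps are enough to order two scores.

### 3.2 Candidates

A *grid* is a set of states that contains both ends of every chain. Two consecutive grid points $l<h$ of a chain bound a *cell* $[l,h]$. The cell is *wide* if some state lies strictly between them.

Let $\rho=\varepsilon/(8H)$. A *candidate* consists of:

- an assignment $p$ of actions to the grid points, non-decreasing on each chain;
- two labels $\alpha,\beta\in\{0,\rho,2\rho,\dots\}\cap[0,2H]$ for each *jump*, meaning each cell with $a=p(l)<p(h)=a'$.

The candidate is *true* if $p$ agrees with $\theta^*$ on the grid and, at every jump,
$$\alpha\le g(l,a')<\alpha+\rho,\qquad\beta\le g(h,a)<\beta+\rho.$$
Each grid has exactly one true candidate. Its labels bound the gaps from above inside a cell and from below outside it.

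**Lemma 6.** Suppose the true candidate jumps from $a$ to $a'$ on $[l,h]$, with labels $\alpha,\beta$. For states $x$ of that chain:

(i) if $l\le x\le h$, then $g(x,a')<\alpha+\rho$ and $g(x,a)<\beta+\rho$;

(ii) if $x\le l$ and $a''\ge a'$, then $g(x,a'')\ge\alpha$;

(iii) if $x\ge h$ and $a''\le a$, then $g(x,a'')\ge\beta$.

**PROOF.** In (i), $a^*=\theta^*(x)$ lies in $[a,a']$. By (2),
$$g(x,a')=Q(x,a^*)-Q(x,a')\le Q(l,a^*)-Q(l,a')\le g(l,a').$$
In (ii), two uses of (2) give
$$g(x,a'')\ge Q(x,a)-Q(x,a'')\ge[Q(l,a)-Q(l,a')]+[Q(h,a')-Q(h,a'')]\ge\alpha.$$
The other claims follow by reversing the orders of states and actions. ∎

A candidate is *settled* if $\min\{\alpha,\beta\}\le\varepsilon/4$ at each of its jumps in a wide cell. A settled candidate defines a monotone policy. This policy follows $p$ on the grid and is constant on cells without a jump. Inside a wide cell with a jump, it plays $a'$ if $\alpha\le\varepsilon/4$, and $a$ otherwise. If the candidate is true, this policy is $\varepsilon/2$-optimal by Lemmas 5 and 6.

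### 3.3 Races

The *type* of a candidate lists, for each chain, the distinct values of $p$ and the labels of the successive jumps. It omits where the jumps are. The jumps of two candidates of the same type therefore correspond one to one.

Two unsettled candidates are *opposed* if they have the same type and corresponding jumps never occupy the same wide cell.

For opposed candidates $C,C'$, define a policy $\theta_C$ and a bonus $u_C$ as follows. On the grid and on cells where $C$ has no jump, follow $C$ with zero bonus. Inside a wide cell where $C$ jumps, set
$$(\theta_C,u_C)=\begin{cases}(a',\alpha),&\text{if the corresponding jump of }C'\text{ is in a higher cell};\\(a,\beta),&\text{if it is in a lower cell.}\end{cases}$$
Thus each uncertain threshold is pushed away from the opponent's. Define $(\theta_{C'},u_{C'})$ in the same way.

To choose the starting state, take a jump of $C$ in a wide cell with $\alpha,\beta>\varepsilon/4$. The corresponding jump of $C'$ is in another cell. Let $\phi$ be the upper end of the lower of these two cells.

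**Lemma 7 (Race).** If one of two opposed candidates is true, its score from $\phi$ exceeds the other's by at least $\varepsilon/8$.

**PROOF.** By Lemma 6(i), the policy and bonus of the true candidate satisfy $u-g\ge-\rho$ everywhere. By (3), its score is at least $V(\phi)+HJ^*-\varepsilon/8$.

The other policy earns a bonus only by playing $a'$ below the corresponding true cell, or $a$ above it. The labels agree, so Lemma 6(ii)–(iii) gives $u-g\le0$ everywhere.

At the grid point $\phi$ this policy has zero bonus. If the true cell of the chosen jump is the higher one, the policy plays $a'$ at $\phi$, with gap at least $\alpha$. If the true cell is the lower one, it plays an action at most $a$, with gap at least $\beta$. Since $\omega(\phi)\ge1$, its score is at most $V(\phi)+HJ^*-\varepsilon/4$. ∎

## 4 Fixed Number of Thresholds

The number of types does not depend on how fine the grid is. A label has $k=\lfloor2H/\rho\rfloor+1\le17H^2/\varepsilon$ possible values. Chain $c$ has $2^{A_c+1}-1\le3^{A_c}$ nonempty sets of actions. Hence there are at most
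$$n_{\rm type}\triangleq(3k^2)^m$$
types. After the races, the survivors of each type cluster around at most $m$ cells. We choose the grid so that few of the remaining policies change action in those cells.

**Lemma 8.** Let $\Theta$ be a nonempty set of monotone policies and let $B\ge1$. There is a grid with at most $2BA_c+1$ cells in chain $c$ such that, for each wide cell, at most $|\Theta|/B$ members of $\Theta$ differ at its two ends.

**PROOF.** Start at the bottom of a chain. From a grid point $l$, move to the farthest $h>l$ such that at most $|\Theta|/B$ members differ at $l$ and $h$. If there is no such $h$, move to the successor of $l$. Every wide cell then has the required property.

More than $|\Theta|/B$ members increase across any two consecutive cells. Each member increases across at most $A_c$ disjoint pairs of cells. So there are at most $BA_c$ such pairs. ∎

---

**Algorithm 1** Race and Halve

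1. Set $\Theta\leftarrow\{\text{all monotone policies}\}$, $\mathcal L\leftarrow\emptyset$ and $B\leftarrow2m\,n_{\rm type}$.
2. While $\Theta\ne\emptyset$:
   - Build the grid of Lemma 8.
   - Add the policy of every settled candidate to $\mathcal L$. Mark all unsettled candidates as alive.
   - While two living candidates are opposed, estimate both scores within $\varepsilon/20$. Remove the candidate with the lower estimate, breaking ties arbitrarily.
   - Keep in $\Theta$ only the policies that agree on the grid with a living candidate.
3. Estimate $J(\theta)$ within $\varepsilon/20$ for every $\theta\in\mathcal L$, and return the best.

---

**Lemma 9.** Every round of Step 2 at least halves $|\Theta|$, whatever the outcomes of the races.

**PROOF.** For each type with a survivor, fix one survivor $C$. It is unsettled, so it jumps in at least one and at most $m$ wide cells. No other survivor of this type is opposed to $C$, so each of them jumps in one of these cells. By Lemma 8, at most $n_{\rm type}\,m|\Theta|/B=|\Theta|/2$ policies are kept. ∎

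**Theorem 10.** Suppose Assumptions 1 and 3 hold, and let $\ell=\log_2(|\mathbb S|+1)$. With probability at least $1-\delta$, Algorithm 1 returns a monotone policy with $J(\theta)\ge J^*-\varepsilon$. It uses at most
$$(H/\varepsilon)^{O(m^2)}\;\ell\,\log(2\ell/\delta)$$
samples.

**PROOF.** See Appendix B.

**Remark 11.** The exponents are not optimized. For $m=1$ the proof gives $H^{15}\varepsilon^{-6}\ell$, up to logarithms of $H/\varepsilon$, $\ell$ and $1/\delta$. The theorem therefore concerns scaling, and it offers no saving on small models. It also needs ordered actions, so it does not cover power allocation among several sensors.

## 5 Growing Number of Thresholds

The class of monotone policies has logarithmic size at most $m\ell$. One might therefore expect a bound polynomial in $m$. No such bound exists.

**Theorem 12.** There is $c>0$ such that, for every sufficiently large $x$, some family of two-action MDPs on common chains has the following properties.

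(i) Every member satisfies Assumptions 1 and 3, and $m,H,\log_2|\mathbb S|\le x$.

(ii) For some $\varepsilon\ge1/x$, any learner that is $\varepsilon$-optimal with probability at least $1/2$ on every member needs at least
$$\exp\!\big(\exp(c\sqrt{\log x})\big)$$
samples.

**PROOF.** See Appendix C.

The construction hides a reward at one leaf of a binary tree. In an ordinary tree, the two actions differ in value only on the path to that leaf, which violates (2). Superadditivity forces a difference at other nodes of the same chain too. That difference must be produced by future rewards without revealing the leaf.

We split each decision into many small ones and assign them to chains by the symbols of a Reed–Muller code. Two distinct nodes then rarely share a chain. The forced differences become small enough to be produced by restarting the search with suitable probabilities.

**Remark 13.** The members of this family differ only in their rewards. The unknown can be moved into the transitions by paying the hidden reward through a random one-step detour. The family is not a jamming model. It limits what can be deduced from superadditivity alone.

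## 6 Examples

**Example 14 (Local search can stall).** Take one chain $1<2<3$, two actions, and $r(\phi,a)=a$. State 1 leads to state 2. There, action 1 leads to state 1 and action 0 leads to state 3. State 3 moves to state 1 with probability $1/4$ and otherwise stays.

Here $Q(\phi,a)=a-1$, which is superadditive. As the threshold moves up, the average reward takes the values $1,\frac12,\frac23,0$. The third is a strict local maximum that is not optimal.

**Example 15 (An optimal threshold is not enough).** This is the standard hidden-leaf example. The states are the $2^D-1$ internal nodes of a binary tree of depth $D\ge2$, ordered from left to right. Action 1 moves left and action 0 moves right. A move to a leaf returns to the root, and pays 1 if that leaf is the hidden one. All other rewards are zero.

It is optimal to play action 1 exactly at the nodes to the right of the hidden leaf. Thus $m=1$, $H=D$ and $J^*=1/D$. Each sample tests at most one leaf, and each policy reaches only one. For $\varepsilon<1/D$, success probability $1/2$ therefore needs at least $2^{D-1}-1$ samples.

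**Example 16 (The primal-dual dynamics can diverge).** The structural update of [15] has the mean dynamics
$$\dot Q=r+\mathbb P\max_aQ-Q-Q(\phi_f,a_f)\mathbf 1+\mathbf T^T\nu,\qquad\dot\nu=\max\{\nu-\mathbf TQ,0\}-\nu,\tag{4}$$
where $\mathbf TQ\ge0$ lists the monotonicity and superadditivity constraints. Appendix C of [15] argues that (4) is globally asymptotically stable, using no property of the jamming model beyond $\mathbf T\hat Q\ge0$ at the true solution $\hat Q$. That implication fails.

Take states $0<1<2$, two actions, $(\phi_f,a_f)=(0,0)$, and
$$\mathbb P(\cdot|0,0)=\mathbb P(\cdot|1,0)=\delta_0,\qquad\mathbb P(\cdot|0,1)=0.9\delta_0+0.1\delta_1.$$
The other three pairs have the law $0.1\delta_0+0.9\delta_2$. Let $\hat Q(\phi,a)=\frac12+\frac{\phi+a}{10}$ and $r=\hat Q+\frac12-\mathbb P\hat Q(\cdot,1)$. Then $r\in[0,1]$, $\mathbf T\hat Q\ge0$, and $(\hat Q,0)$ is an equilibrium.

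Put
$$d_0=\frac{1.8/\mu-1}{\mu-0.8},\qquad d_1=\frac2\mu,\qquad Z=0.9(d_0+d_1).$$
We have $Z=5.4$ at $\mu=1$ and $Z<4$ at $\mu=1.1$. So some $\mu\in(1,1.1)$ satisfies $Z=4+\mu(\mu-1)$, and there $2<d_0<4$. Define $q=\tilde q+0.1d_0/\mu^2$ by the following table.

| $\mu\tilde q(\phi,a)$ | $\phi=0$ | $\phi=1$ | $\phi=2$ |
|---|---|---|---|
| $a=0$ | $0$ | $1$ | $Z-1$ |
| $a=1$ | $0.1d_0$ | $Z-1$ | $Z+1$ |

Let $\mathbf t$ be the row of $\mathbf T$ with $\mathbf tQ=Q(2,1)-Q(2,0)-Q(1,1)+Q(1,0)$. Substitution gives
$$\mu q=\mathbb Pq(\cdot,1)-q(0,0)\mathbf 1+\mathbf t^T,\qquad\mathbf tq=1-\mu,\qquad\mathbf t\hat Q=0.$$
All other constraints hold for $q$, and action 1 maximizes both $q$ and $\hat Q$.

Hence, for every $\kappa>0$, the trajectory $Q=\hat Q+\kappa e^{(\mu-1)t}q$ solves (4), with multiplier $\kappa e^{(\mu-1)t}$ on the row $\mathbf t$ and zero on the others. It starts arbitrarily near the equilibrium and is unbounded. The example concerns the mean dynamics and is not itself a jamming model.

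## 7 Conclusion

We studied learning when the only structural knowledge is superadditivity of the optimal $Q$-factor. With bounded rewards, a simulator and a recurrent state, a fixed number of thresholds can be learned from nearly logarithmically many samples. When the number of thresholds grows, no jointly quasi-polynomial bound is possible. The best exponents, the exact growth in $m$, and learning from a single trajectory remain open.

## Appendix A. Proof of Lemma 5

(i) By (1), $r+g=J^*+V-\mathbb PV$. Let $n_\phi(x)$ be the expected number of visits to $x$ at times $0,\dots,\sigma-1$, starting from $\phi$. Summing the identity up to $\sigma$ and using $V(\phi_f)=0$ gives
$$R(\phi)=J^*t(\phi)+V(\phi)+\sum_xn_\phi(x)\big[u(x)-g(x,\theta(x))\big].$$
Hence (3) holds with
$$\omega=n_\phi+\frac{H-t(\phi)}{t(\phi_f)}\,n_{\phi_f}.$$
These weights are nonnegative, have total $H$, and satisfy $\omega(\phi)\ge1$. For $u=0$ we have $J(\theta)=R(\phi_f)/t(\phi_f)$, so $J^*-J(\theta)$ is an average of gaps.

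(ii) Put $\zeta=\eta/(10H^2)$. Markov's inequality and the Markov property give $\mathbb P(\sigma>2jH)\le2^{-j}$, and therefore $\mathbb E(\sigma-2jH)_+\le H2^{-j}$.

Stop each run at $\sigma$ or after $T_0=2H\lceil\log_2(2H/\zeta)\rceil$ steps, whichever comes first. Since $0\le r+u\le3H$, this biases $t$ and $R/(3H)$ by at most $\zeta/2$. By Hoeffding's inequality, $O(T_0^2\zeta^{-2}\log(2/\delta'))$ runs from each of $\phi$ and $\phi_f$ estimate these four numbers within $\zeta$, with probability at least $1-\delta'$.

The estimates satisfy $\hat t\ge1$ and $0\le\hat R\le3H\hat t$. So the ratio $R(\phi_f)/t(\phi_f)$ is found within $6H\zeta$, and the score within $3H\zeta+3H\zeta+6H^2\zeta\le\eta$. Each run uses at most $T_0$ samples. ∎

## Appendix B. Proof of Theorem 10

There are at most $(|\mathbb S|+1)^m$ monotone policies. By Lemma 9, there are at most $n_{\rm round}=m\ell+1$ rounds.

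A candidate is determined by its type and the cells of its at most $m$ jumps. By Lemma 8, a round therefore has at most
$$n_{\rm cand}=n_{\rm type}(2Bm+1)^m=(H/\varepsilon)^{O(m^2)}$$
candidates. Each race removes one candidate, and $|\mathcal L|\le n_{\rm round}n_{\rm cand}$. So at most $3n_{\rm round}n_{\rm cand}$ estimates are made.

Compute each estimate from fresh samples by Lemma 5(ii), with $\eta=\varepsilon/20$ and $\delta'=\delta/(3n_{\rm round}n_{\rm cand})$. This gives the stated budget, and all estimates are accurate with probability at least $1-\delta$.

On this event a true candidate never loses a race, by Lemma 7 and $2\eta<\varepsilon/8$. Hence $\theta^*$ stays in $\Theta$ as long as the true candidate of each round is unsettled. Since $\Theta$ becomes empty, the true candidate is settled in some round. Then $\mathcal L$ receives an $\varepsilon/2$-optimal policy, and Step 3 loses at most a further $\varepsilon/10$. ∎

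## Appendix C. Proof of Theorem 12

**Step 1: The code.** Fix an integer $s\ge2$ and put
$$D=2^s,\qquad K=4D^8,\qquad M=K^s.$$
Let $\mathbb F$ be the field with $K$ elements. Enumerate $\mathbb F^s$ as $\xi_1,\dots,\xi_M$, and its subset $\{0,1\}^s$ as $p_1,\dots,p_D$.

The family is indexed by $y\in\{0,1\}^D$, and the functions below are functions of $y$. A *node* is a binary string $v$ of length $d\le D$. Write $I_v(y)=\mathbf 1[y_{\le d}=v]$, where $y_{\le d}$ is the prefix of length $d$.

Let $P_v$ be the multilinear polynomial over $\mathbb F$ with values $v_1,\dots,v_d,0,\dots,0$ at $p_1,\dots,p_D$. Its degree is at most $s$. For $d<D$ define
$$E_{v,j}(y)=\mathbf 1[P_{y_{\le d}}(\xi_j)=P_v(\xi_j)],$$
$$E^0_{v,j}=E_{v,j}\,\mathbf 1[y_{\le d}<v],\qquad E^1_{v,j}=E_{v,j}\,\mathbf 1[y_{\le d}>v],$$
where strings are compared lexicographically.

Let $\mathcal D$ consist of the constant 1 and all functions
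$$\psi(y)=\frac12+\frac12\,\mathrm{clip}\Big(\frac1s\sum_{z\in\mathbb F}\chi(z)\,\mathbf 1\big[P_{y_{\le d}}(p_i+z\xi)=f(z)\big]\Big).$$
Here clip truncates to $[-1,1]$, $1\le d,i\le D$ and $\xi\in\mathbb F^s$. The polynomial $f$ has degree at most $s$, and $\chi$ or $-\chi$ is a row of a fixed $K\times K$ Hadamard matrix. Thus $0\le\psi\le1$ and $|\mathcal D|\le1+2D^2MK^{s+2}$.

An *atom* is a function $\psi I_v$ with $\psi\in\mathcal D$ and $v$ of length less than $D$.

**Lemma 17.** For every node $v$ of length $d<D$ and all $a_1,\dots,a_M\in\{0,1\}$,
$$-\frac1M\sum_{j=1}^ME^{a_j}_{v,j}=\sum_\iota w_\iota F_\iota-\kappa,$$
where the $F_\iota$ are atoms, $w_\iota\ge0$, and $0\le\kappa\le\sum_\iota w_\iota\le1/(2D)$.

**PROOF.** We decode along lines, as in [2]. The left side vanishes when $y_{\le d}=v$. Every other $y$ extends exactly one of the nodes $v^{(i)}=(v_1,\dots,v_{i-1},1-v_i)$, $i\le d$.

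Fix $i$ and consider the $y$ that extend $v^{(i)}$. They all lie on the same side of $v$. For them, the left side therefore equals $-M^{-1}\sum_jb_jE_{v,j}$ with fixed $b_j\in\{0,1\}$.

For such $y$, the polynomial $P_{y_{\le d}}-P_v$ is nonzero at $p_i$. So the point $p_i$ contributes nothing, and on each line through $p_i$ at most $s$ points have $E_{v,j}(y)=1$. There are $(M-1)/(K-1)$ such lines, and they cover every other point once.

On each line, expand the $K$ numbers $b_j$ in the rows of the Hadamard matrix. By Parseval's identity and Cauchy–Schwarz, the absolute values of the coefficients sum to at most $\sqrt K$. Take $f$ to be the restriction of $P_v$ to the line. No clipping occurs for the $y$ under consideration. Hence the left side, multiplied by $I_{v^{(i)}}$, is a nonnegative combination of functions $(2\psi-1)I_{v^{(i)}}$, with total weight at most
$$\frac1M\cdot\frac{M-1}{K-1}\cdot\sqrt K\cdot s\le\frac{2s}{\sqrt K}.$$

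Now write
$$(2\psi-1)I_{v^{(i)}}=2\psi I_{v^{(i)}}+(1-I_{v^{(i)}})-1.$$
The function $1-I_{v^{(i)}}$ is a sum of $i\le D-1$ atoms, namely the indicators of the siblings along the path to $v^{(i)}$. Summing over $i$ gives total atom weight at most
$$(D-1)(D+1)\frac{2s}{\sqrt K}\le\frac s{D^2}\le\frac1{2D}.$$
The constant $\kappa$ is at most half of that weight. ∎

**Step 2: The MDP.** The process consists of *passes*. A pass for the atom $\psi I_v$ starts at $v$ and descends to a leaf. At each internal node it takes $M$ successive actions $a_1,\dots,a_M\in\{0,1\}$, with zero reward. If $n_b$ of them equal $b$, it then moves to the child $vb$ with probability $n_b/M$. A state records $\psi$ and the whole history of the current pass.

For each state, let $\Lambda$ be the sum of $M^{-1}E^{a_j}_{v,j}$ over all actions taken so far in the pass, where $v$ is the node at which the action was taken. At a leaf $v$, adding at most $D$ instances of Lemma 17 gives
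$$-\Lambda=\sum_\iota w_\iota F_\iota-\kappa,\qquad0\le\kappa\le\sum_\iota w_\iota\le\tfrac12.\tag{5}$$
Fix one such representation for each leaf state. In the MDP indexed by $y$, this state pays
$$\psi(y)I_v(y)-\kappa.$$
It then starts a pass for $F_\iota$ with probability $w_\iota$, and moves to $\phi_f$ with the remaining probability. The state $\phi_f$ pays $-1$ and starts a pass at the root with $\psi=1$. At leaves and at $\phi_f$ the two actions are identical.

The transitions do not depend on $y$. A pass lasts at most $DM+1$ steps and is followed by $\phi_f$ with probability at least $1/2$. So Assumption 1 holds with $H=2DM+3$. The rewards lie in $[-1,1]$, and we rescale them in Step 5.

**Step 3: The Bellman equation.** We claim that $J^*=0$ and $V(\phi_f)=0$, with the following values elsewhere, all evaluated at $y$. At a leaf, $V=\psi I_v-\Lambda$. At an internal node $v$ where actions 0 and 1 have so far been taken $n_0$ and $n_1$ times,
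$$V=\psi\Big[\Big(1-\frac{n_1}M\Big)I_{v0}+\Big(1-\frac{n_0}M\Big)I_{v1}\Big]-\Lambda.\tag{6}$$

At the start of a pass, (6) equals the atom of that pass. So (1) holds at $\phi_f$, and it holds at leaves by (5).

Taking action 0 or 1 as the $j$-th action at $v$ lowers (6) by, respectively,
$$g_0=\frac{\psi I_{v1}+E^0_{v,j}}M,\qquad g_1=\frac{\psi I_{v0}+E^1_{v,j}}M.$$
When $j=M$, the updated expression is $\psi(n_0I_{v0}+n_1I_{v1})/M-\Lambda$, which is the expected value of the next state. Thus $Q(\cdot,a)=V-g_a$ for every $j$. The functions $g_0$ and $g_1$ are nonnegative and have disjoint supports. Hence $\max_aQ=V$, and the claim follows.

**Step 4: Superadditivity.** Put two internal states in the same chain when they share $\psi$, the depth $d$, the index $j$ of the next action, and the value $P_v(\xi_j)$. Order each chain lexicographically by $v$, breaking ties arbitrarily. The leaves and $\phi_f$ form one more chain, on which both actions tie. None of this depends on $y$.

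Fix $y$ and a chain of internal states, on which $Q(\cdot,1)-Q(\cdot,0)=g_0-g_1$. If $P_{y_{\le d}}(\xi_j)$ differs from the value defining the chain, this difference is zero throughout. Otherwise it equals
$$\begin{cases}-1/M,&v<y_{\le d};\\ \pm\psi(y)/M,&v=y_{\le d};\\ +1/M,&v>y_{\le d},\end{cases}$$
where the middle sign depends only on $y_{d+1}$. This is non-decreasing along the chain, so Assumption 3 holds.

**Step 5: Hardness.** Fix a policy $\theta$. Let $G_y$ be the expected total of the payments $\psi(y)I_v(y)$ between two visits to $\phi_f$. Such a cycle visits at most two leaves on average, and its law does not depend on $y$. So $\sum_yG_y\le2$, and at most four strings have $G_y\ge1/2$.

For every other $y$, the expected reward of a cycle is below $-1/2$, so $J(\theta)<-1/(2H)$. Now replace $r$ by $(1+r)/2$ and put $\varepsilon=1/(4H)$. Then each policy is $\varepsilon$-optimal for at most four members of the family.

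Let $y$ be uniform, and consider a learner with budget $n$. Couple its run with a run on the MDP in which the payments $\psi(y)I_v(y)$ are deleted. The second run is independent of $y$, and the two runs coincide unless it queries a state at the leaf $y$. The success probability is therefore at most $(n+4)2^{-D}$. Success probability $1/2$ requires
$$n\ge2^{D-1}-4.$$

Finally, $m\le|\mathcal D|DMK+1$ and $\log_2|\mathbb S|\le\log_2|\mathcal D|+O(DM)$. So $m$, $H$, $1/\varepsilon$ and $\log_2|\mathbb S|$ are all at most $2^{C_0s^2}$ for an absolute constant $C_0$. Take $s=\lfloor\sqrt{\log_2x/C_0}\rfloor$. Since $D=2^s$, we obtain $n\ge\exp(\exp(c\sqrt{\log x}))$ for all large $x$. ∎
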